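\documentclass[oneside,english]{amsart}
\usepackage{geometry,amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Regularized Newton method with an oscillating coefficient]
{Convergence of a Regularized Newton Method with two Potentials and an Oscillating Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The regularized Newton dynamic with two convex potentials is well posed in Hilbert space even when its Levenberg--Marquardt coefficient jumps. We ask whether its trajectories converge if the coefficient never stops jumping or oscillating. For a coefficient lying between two positive constants, they converge weakly whenever the variation per unit time is bounded, however large the bound. They are then also stable on the whole half-line. Convergence holds as well for a class of oscillating coefficients which vanish polynomially. On the other hand, switching faster and faster between two positive values can make a trajectory wind forever around a circle of minimizers. This cannot happen with a single potential.
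\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real Hilbert space, with inner product $\inner{\cdot}{\cdot}$ and norm $|\cdot|$. The following hypotheses are in force everywhere:

\smallskip
$\bullet$ $\varphi:H\to\R\cup\{+\infty\}$ is a closed proper convex function;

$\bullet$ $\psi:H\to\R$ is convex and has an $L$-Lipschitz gradient;

$\bullet$ $f=\varphi+\psi$ has a finite infimum.
\smallskip

\noindent We write $S=\operatorname{argmin}f$. The regularized Newton method for minimizing $f$ is the system
\begin{equation}\label{sys}
v(t)\in\partial\varphi(x(t)),\qquad
\lambda(t)\dot x(t)+\dot v(t)+v(t)+\nabla\psi(x(t))=0,
\end{equation}
with a positive coefficient $\lambda$. A \emph{trajectory} is a locally absolutely continuous pair $(x,v)$ on $[0,\infty)$ which satisfies the inclusion everywhere and the equation almost everywhere. Along a trajectory we put
\[
\mu=1/\lambda,\qquad b=\nabla\psi(x),\qquad g=v+b\in\partial f(x),\qquad F=f(x)-\inf f,
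\]
and we call $g$ the residual.

System \eqref{sys} is due to Attouch and Svaiter \cite{AS} when $\psi=0$, and to Abbas, Attouch and Svaiter \cite{AAS} in general. They show that, for locally absolutely continuous $\lambda$, a unique trajectory starts from each point of the graph of $\partial\varphi$. Building on \cite{ARS}, Abbas \cite{Ab} proved stability on bounded intervals, and deduced well-posedness for coefficients of locally bounded variation which are locally bounded away from zero. One may therefore raise and lower $\lambda$ indefinitely, as Levenberg--Marquardt algorithms do. \emph{Do the resulting trajectories converge?}

Let us recall what the usual argument gives. For $z\in S$, the function $D=\varphi(z)-\varphi(x)-\inner{v}{z-x}$ is nonnegative, and $\dot D=\inner{\dot v}{x-z}$. The inner product of \eqref{sys} with $x-z$ yields
\begin{equation}\label{lyap}
\lambda\inner{\dot x}{x-z}+\dot D+D+F\le0;
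\end{equation}
see \cite{AA,BC}. Thus $\frac\lambda2|x-z|^2+D$ is nonincreasing if $\dot\lambda\le0$, and $\frac12|x-z|^2+\mu D$ is nonincreasing if $\dot\lambda\ge-\lambda$. Accordingly, the convergence theorems that we know of \cite{AS,AAS,AA,BC} require a prescribed coefficient to be constant, nonincreasing, or subject to a bound such as $\liminf\dot\lambda/\lambda>-1$. The general theory of variable metric methods \cite{CV} asks for a summable one-sided variation of the metric. None of this covers $\lambda(t)=2+\sin10t$, or periodic switching between two values.

The answer turns out to depend on the speed of the oscillations. Our main estimate, Theorem \ref{th:res}, is
\begin{equation}\label{res}
|g(t)|^2+\int_s^\infty|\dot v(r)|^2\,dr\le K|g(s)|^2\qquad(0\le s\le t).
\end{equation}
It holds when $\lambda$ lies between two positive constants and has bounded variation per unit time, or is uniformly continuous, or is periodic. To prove it, we average the convexity inequalities between pairs of points of the trajectory. This device comes from the multiplier method of Zames and Falb \cite{ZF}, which was used in optimization in \cite{LRP}. Here we apply it on many time scales, and show that on one of them both potentials are almost affine along the trajectory.

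Section 2 proves \eqref{res}. In Section 3 we deduce weak convergence of $x$, finite length of $v$, and the rates $F=o(1/t)$ and $|g|=o(1/t)$. We also obtain stability on $[0,\infty)$, a question raised in \cite[Section 5]{Ab}, for coefficients with bounded variation per unit time. Section 4 treats coefficients of order $t^{-a}$, for which the condition $\dot\lambda\ge-\lambda$ can be replaced by $\dot\lambda\ge-M\lambda$ with any $M$. Section 5 gives a two-valued coefficient, admissible in \cite{Ab}, for which a bounded trajectory does not converge. We claim no new existence theorem: the estimates apply to every trajectory.

\section{A priori estimates}

In this section $\lambda:[0,\infty)\to[c_0,c_1]$ is measurable, $c_0>0$, and $(x,v)$ is a trajectory. The letter $C$ denotes constants depending only on $c_0,c_1,L$.

We make the bi-Lipschitz change of time $\tau=\int_0^t\mu(r)\,dr$ and keep the same names for the functions. A prime denotes $d/d\tau$. An integral without limits means $\int_0^\infty\cdots\,d\tau$, and $\|\cdot\|$ is the corresponding $L^2$ norm. Set
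\[
p=-x'=-\lambda\dot x,\qquad u=\mu v'=\dot v,\qquad
m=\inner{b'}{x'},\qquad \kappa=\inner{g}{p},\qquad\gamma=|g(0)|.
\]
The equation becomes $p=g+u$. The operator $\partial\varphi$ is monotone, and by the Baillon--Haddad theorem \cite{BH},
$|\nabla\psi(y)-\nabla\psi(z)|^2\le L\inner{\nabla\psi(y)-\nabla\psi(z)}{y-z}$.
Taking difference quotients, we get almost everywhere
\begin{equation}\label{mono}
\inner{u}{p}\le0,\qquad |b'|^2\le Lm,\qquad 0\le m\le L|p|^2 .
\end{equation}
Hence $|p|^2\le\kappa$ and $|p|\le|g|$. In particular $x$ is locally Lipschitz, and the chain rule \cite[Lemme 3.3]{Br} gives $(\varphi\circ x)'=-\inner{v}{p}$. Therefore
\begin{equation}\label{energy}
F'=-\kappa,\qquad \|p\|^2\le\int\kappa\le F(0).
\end{equation}

\begin{proposition}\label{pr:local}
The functions $u,g,g'$ belong to $L^2$, and
\begin{equation}\label{local}
\sup|g|^2+\|u\|^2\le C\Big(\gamma^2+\int m\Big),\qquad
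\int m+\|g'\|^2\le C(\gamma^2+\|u\|^2).
\end{equation}
Moreover $(|g|^2)'+(2c_0-L/2)|u|^2\le0$ almost everywhere.
\end{proposition}

\begin{proof}
By \eqref{mono},
\[
\tfrac12(|g|^2)'=\inner{\lambda u+b'}{p-u}\le-c_0|u|^2-m+\sqrt{Lm}\,|u|.
\]
Three applications of Young's inequality give the last assertion and
\[
(|g|^2)'+c_0|u|^2\le Lm/c_0,\qquad (|g|^2)'+m\le L|u|^2 .
\]
We integrate these two inequalities, noting that $m\in L^1$ by \eqref{mono} and \eqref{energy}. It remains to use $g=p-u$ and $|g'|\le c_1|u|+\sqrt{Lm}$.
\end{proof}

The two estimates in \eqref{local} do not close. We shall improve the second one, so that $\int m$ is bounded by a \emph{small} multiple of $\|u\|^2$ plus a multiple of $\gamma^2$.

For $\tau<0$, set $x=x(0)$, $v=v(0)$, $p=0$ and $\kappa=0$. For $h>0$, define
\[
P_h^\pm y(\tau)=\frac1h\int_0^\infty e^{-r/h}y(\tau\pm r)\,dr,\qquad Q_h=P_h^+-P_h^- .
\]
The operators $P_h^\pm$ are contractions of $L^1(\R)$ and $L^2(\R)$, they are adjoint to each other, and $(P_h^\pm y)'=\pm(P_h^\pm y-y)/h$. By adjointness and Fubini's theorem,
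\begin{equation}\label{fub}
\int\inner{p}{Q_hp}=0,\qquad \int P_h^-\kappa=\int\kappa,\qquad
\int P_h^+\kappa=\int\kappa-hP_h^+\kappa(0).
\end{equation}
The Fourier multiplier of $P_h^\pm$ is $(1\mp ih\xi)^{-1}$. With the unitary Fourier transform, Plancherel's theorem gives
\begin{equation}\label{W}
W(h)^2:=\|p-P_h^+p\|_{L^2(\R)}^2
=\int_\R\frac{h^2\xi^2}{1+h^2\xi^2}|\hat p(\xi)|^2d\xi=\int\inner{p}{p-P_h^+p}.
\end{equation}
The multiplier of $Q_h$ is $2ih\xi/(1+h^2\xi^2)$, and
\[
\int_0^{h_1}\frac{2|\xi|\,dh}{1+h^2\xi^2}=2\arctan(h_1|\xi|)\le\frac{\pi h_1|\xi|}{\sqrt{1+h_1^2\xi^2}} .
\]
Consequently
\begin{equation}\label{hilbert}
\Big\|\int_{h_0}^{h_1}Q_hp\,\frac{dh}h\Big\|\le\pi W(h_1)\qquad(0<h_0<h_1).
\end{equation}
What matters is that no factor $\log(h_1/h_0)$ appears here.

For $\tau\ge0$, consider the averaged convexity gaps
\[
\Phi_h^\pm(\tau)=\frac1{h^2}\int_0^\infty e^{-r/h}
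\big[\varphi(x(\tau\pm r))-\varphi(x(\tau))-\inner{v(\tau)}{x(\tau\pm r)-x(\tau)}\big]dr\ \ge0,
\]
and define $\Psi_h^\pm\ge0$ in the same way from $\psi$ and $b$. These integrals converge, because $x',v',b'\in L^2$ and so the brackets grow at most polynomially. An integration by parts gives
$\Phi_h^\pm=\pm(\inner{v}{P_h^\pm p}-P_h^\pm\inner{v}{p})$, and likewise for $\Psi_h^\pm$. Adding and differentiating these formulas, we obtain
\begin{gather}
\Phi_h^\pm+\Psi_h^\pm=\pm\big(\inner{g}{P_h^\pm p}-P_h^\pm\kappa\big),\label{sum}\\
(\Phi_h^\pm)'=\pm\big(\inner{v'}{P_h^\pm p}+\Phi_h^\pm/h\big),\qquad
(\Psi_h^\pm)'=\pm\big(\inner{b'}{P_h^\pm p}+\Psi_h^\pm/h\big).\label{der}
\end{gather}

\begin{proposition}\label{pr:scales}
For $h>0$, put $q=P_h^+p$, $d=p-q$, $k=g-q$ and $\Gamma_h=\int(\Phi_h^++\Psi_h^+)$. Then
\begin{equation}\label{kd}
\Phi_h^++\Psi_h^+\le|g|^2,\qquad\int\inner{k}{d}\le h\gamma^2,\qquad
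\|k\|^2+\|d\|^2\le\|u\|^2+2h\gamma^2 .
\end{equation}
Furthermore, for every $N>1$,
\begin{equation}\label{scales}
\int_1^N\Gamma_h\,\frac{dh}h\le\pi\|u\|^2+5N\gamma^2 .
\end{equation}
\end{proposition}

\begin{proof}
a) Jensen's inequality, $|p|^2\le\kappa$ and \eqref{sum} give $|q|^2\le P_h^+\kappa\le\inner{g}{q}$. Hence $|q|\le|g|$, and both $P_h^+\kappa$ and $\Phi_h^++\Psi_h^+$ are at most $|g|^2$. Integrating \eqref{sum} and using \eqref{fub}, we get
\begin{equation}\label{forward}
\Gamma_h+\int\inner{g}{d}=hP_h^+\kappa(0)\le h\gamma^2 .
\end{equation}
Since $d=-hq'$, we have $\int\inner{q}{d}=\frac h2|q(0)|^2\ge0$. This and \eqref{forward} prove the second inequality in \eqref{kd}. The third follows by expanding $\|u\|^2=\|d-k\|^2$. We also record that
\begin{equation}\label{Wbound}
W(h)^2=\|d\|^2+\tfrac h2|q(0)|^2\le\|u\|^2+\tfrac52h\gamma^2 .
\end{equation}

b) Integrating \eqref{sum} with the lower sign gives $\int\inner{g}{P_h^-p}\le\int\inner{g}{p}$. Thus, by \eqref{forward}, \eqref{fub} and $g=p-u$,
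\[
\Gamma_h\le h\gamma^2+\int\inner{g}{Q_hp}=h\gamma^2-\int\inner{u}{Q_hp}.
\]
By \eqref{hilbert}, the left side of \eqref{scales} is at most
$N\gamma^2+\frac\pi2(\|u\|^2+W(N)^2)$. We conclude with \eqref{Wbound}.
\end{proof}

We measure the speed of the oscillations of $\lambda$ by
\[
\omega_\lambda(\delta)=\sup_{0\le r\le\delta}\ \sup_{t\ge0}\int_t^{t+1}|\lambda(s+r)-\lambda(s)|\,ds,\qquad0<\delta\le1 .
\]

\begin{theorem}\label{th:res}
There is $\varepsilon_0>0$, depending only on $c_0,c_1,L$, with the following property. Let $\lambda:[0,\infty)\to[c_0,c_1]$ be measurable, and assume one of the conditions
\begin{itemize}
\item[(A)] $\omega_\lambda(\delta)\le\varepsilon_0$ for some $\delta\in(0,1]$;
\item[(B)] $L<4c_0$.
\end{itemize}
Then every trajectory satisfies \eqref{res}, with $K=e^{C/\delta}$ in case {\rm(A)} and $K=C$ in case {\rm(B)}.
\end{theorem}

\begin{proof}
The hypotheses are preserved by a forward shift of time, so we take $s=0$. Case (B) is the last assertion of Proposition \ref{pr:local}. For case (A), write $\omega=\omega_\lambda(\delta)$ and $E^2=\gamma^2+\|u\|^2<\infty$. By \eqref{local}, it suffices to show that $E^2\le e^{C/\delta}\gamma^2$. Let $h\ge1$, and use the notation of Proposition \ref{pr:scales}.

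a) \emph{Smoothing the coefficient.} Put
\[
\lambda_\delta(t)=\frac1\delta\int_t^{t+\delta}\lambda(r)\,dr,\qquad\nu=1/\lambda_\delta,\qquad\rho=\lambda\nu .
\]
Then $|\nu'|\le C/\delta$ and $c_0/c_1\le\rho\le c_1/c_0$. The intervals $I_n=\tau([n,n+1])$ have lengths between $1/c_1$ and $1/c_0$. On each of them,
\[
\int_{I_n}(1-\rho)^2d\tau\le C\omega,\qquad
\sup_{I_n}|k|^2\le C\int_{I_n}(|k|^2+|k'|^2)\,d\tau .
\]
Since $k'=g'+d/h$, estimates \eqref{local} and \eqref{kd} yield
\begin{equation}\label{rough}
\|(1-\rho)k\|^2\le C\omega\,(E^2+h\gamma^2).
\end{equation}

b) \emph{The velocity is close to its average.} We have $\rho u=\nu v'$ and $\inner{u}{p}\le0$. By \eqref{der} and an integration by parts, in which the upper boundary term has a favorable sign,
\[
\int\rho\inner{u}{d}\le-\int\nu\inner{v'}{q}
\le\nu(0)\Phi_h^+(0)+\int\Big(\nu'+\frac\nu h\Big)\Phi_h^+
\le C\gamma^2+\frac C\delta\Gamma_h .
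\]
Add $\int\inner{k}{d}\le h\gamma^2$, and observe that $k+\rho u=\rho d+(1-\rho)k$. We find
\[
\frac{c_0}{c_1}\|d\|^2\le Ch\gamma^2+\frac C\delta\Gamma_h+\|(1-\rho)k\|\,\|d\|.
\]
By \eqref{rough} and $\omega\le c_1$, it follows that
\begin{equation}\label{dsmall}
\|d\|^2\le C\big(h\gamma^2+\Gamma_h/\delta+\omega E^2\big).
\end{equation}

c) \emph{Closing the estimate.} By \eqref{der}, \eqref{kd} and \eqref{mono},
\[
\int m=-\int\inner{b'}{q}-\int\inner{b'}{d}\le\gamma^2+\Gamma_h+\Big(L\int m\Big)^{1/2}\|d\|.
\]
Hence $\int m\le2\gamma^2+2\Gamma_h+L\|d\|^2$. Together with \eqref{local} and \eqref{dsmall}, this gives
\[
E^2\le C\big(h\gamma^2+\Gamma_h/\delta+\omega E^2\big)\qquad\text{for all }h\ge1 .
\]
Let $N\ge e$. By \eqref{scales}, some $h\in[1,N]$ satisfies $\Gamma_h\le(\pi E^2+5N\gamma^2)/\log N$. So there is $C_*\ge1$, depending only on $c_0,c_1,L$, such that
\[
E^2\le C_*\frac N\delta\gamma^2+C_*\Big(\omega+\frac1{\delta\log N}\Big)E^2 .
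\]
With $\varepsilon_0=1/(4C_*)$ and $N=e^{4C_*/\delta}$, the last term is at most $E^2/2$. The theorem follows.
\end{proof}

\begin{remark}\label{rm:classes}
If $\lambda$ has variation at most $V$ on every unit interval, then $\omega_\lambda(\delta)\le2V\delta$. Thus (A) holds, and $K=e^{C(1+V)}$. This includes arbitrary switching with a positive minimal time between jumps. Condition (A) also holds for uniformly continuous coefficients and for measurable periodic ones, since then $\omega_\lambda(\delta)\to0$ as $\delta\to0$. For $\psi=0$, the monotonicity of the residual behind case (B) is already in \cite{AS}.
\end{remark}

\section{Convergence and stability results}

We return to the time $t$. Let $(\mathcal T_\sigma)_{\sigma\ge0}$ be the contraction semigroup generated by $-\partial f$; see \cite{Br}.

\begin{theorem}\label{th:conv}
Suppose that $S\ne\emptyset$ and that $\lambda$ satisfies the hypotheses of Theorem \ref{th:res}. Let $(x,v)$ be a trajectory, and $R=|g(0)|+\operatorname{dist}(x(0),S)$. Then the following hold, with $C$ depending only on $c_0,c_1,K$.
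\begin{enumerate}
\item[(i)] $x(t)$ converges weakly to a point of $S$, and $\int_0^\infty|\dot v|\,dt\le CR$.
\item[(ii)] For $t>0$,
\[
F(t)\le\frac{CR^2}t,\qquad|g(t)|\le\frac{CR}t,\qquad\int_t^\infty|\dot v|\,dr\le\frac{CR}{\sqrt t}.
\]
Moreover $F(t)=o(1/t)$ and $|g(t)|=o(1/t)$.
\item[(iii)] $|x(t)-\mathcal T_{\tau(t)-\tau(s)}x(s)|\le CR/\sqrt s$ for $0<s\le t$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $|g|^2\le2c_1\lambda|\dot x|^2+2|\dot v|^2$ and $\lambda|\dot x|^2\le-\dot F$. Hence \eqref{res} gives
\begin{equation}\label{g1}
(t-s)|g(t)|^2\le K\int_s^t|g|^2dr\le C\big(F(s)+|g(s)|^2\big).
\end{equation}
It also gives, by the Cauchy--Schwarz inequality,
\begin{equation}\label{dyadic}
\int_0^1|\dot v|\,dr\le\sqrt K\,|g(0)|,\qquad\int_t^{2t}|\dot v|\,dr\le\sqrt{Kt}\,|g(t)|.
\end{equation}
For every $z\in S$, convexity yields $F\le\inner{g}{x-z}$. It follows that
\begin{equation}\label{fejer}
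\frac12\frac d{dt}|x-z|^2+\mu F\le\mu|\dot v|\,|x-z|,\qquad
|x(t)-z|\le|x(s)-z|+\frac1{c_0}\int_s^t|\dot v|\,dr .
\end{equation}

a) Let $z$ be the projection of $x(0)$ on $S$. Then $F(0)\le R^2$, and \eqref{res} and \eqref{g1} give $|g(t)|\le CR(1+t)^{-1/2}$. Summing \eqref{dyadic} over dyadic intervals, we get $|x(t)-z|\le CR\log(2+t)$. Therefore
\[
F(t)\le|g(t)|\,|x(t)-z|\le CR^2(1+t)^{-1/4}.
\]
Now \eqref{g1} with $s=t/2$ gives $t|g(t)|^2\le CR^2(1+t)^{-1/4}$. The dyadic series is then convergent, and $\int_0^\infty|\dot v|\,dt\le CR$.

b) By \eqref{fejer}, $|x-z|\le CR$ and $\int_0^\infty F\,dt\le CR^2$. Since $F$ is nonincreasing, both assertions on $F$ follow. Using \eqref{g1} with $s=t/2$ gives $|g(t)|\le CR/t$, and using it once more gives $|g(t)|=o(1/t)$. Then \eqref{dyadic} completes the proof of (ii).

By \eqref{fejer}, $|x(t)-z|$ has a limit for every $z\in S$. Since $F\to0$, every weak sequential cluster point of $x$ lies in $S$. These are the hypotheses of Opial's lemma \cite{Op}, which proves (i).

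c) In the time $\tau$ we have $x'+\partial f(x)\ni-u$. By monotonicity of $\partial f$, the left side of (iii) is at most $\int_s^t\mu|\dot v|\,dr$. Thus (iii) follows from (ii).
\end{proof}

\begin{remark}
By (iii) and the Cauchy criterion, $x(t)$ converges strongly whenever all orbits of $(\mathcal T_\sigma)$ do. By Bruck's theorem \cite{Bru}, this is the case if $f$ is even.
\end{remark}

\begin{theorem}\label{th:stab}
Suppose that $S\neq\emptyset$. Let $\lambda,\eta:[0,\infty)\to[c_0,c_1]$ have variation at most $V$ on every unit interval. Let $(x,v)$ and $(y,w)$ be corresponding trajectories, for both of which the quantity $R$ of Theorem \ref{th:conv} is at most $R_0$. If $0<\Delta\le1/2$ and
\[
|x(0)-y(0)|+|v(0)-w(0)|+\sup_{T>0}\frac{\|\lambda-\eta\|_{L^1(0,T)}}{1+T}\le\Delta,
\]
then, with $C$ depending only on $c_0,c_1,L,V,R_0$,
\[
\sup_{t\ge0}\big(|x(t)-y(t)|+|v(t)-w(t)|\big)\le C\,|\log\Delta|^{-1/2}.
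\]
\end{theorem}

\begin{proof}
Fix $T\ge1$. On $[0,T]$ we use the argument of \cite[Theorem 3.1]{Ab}. By monotonicity, $U=\lambda_\delta(x-y)+v-w$ satisfies $|U|^2\ge c_0^2|x-y|^2+|v-w|^2$. Moreover
\[
\dot U=\dot\lambda_\delta(x-y)+(\lambda_\delta-\lambda)\dot x+(\eta-\lambda_\delta)\dot y
-(v-w)-(\nabla\psi(x)-\nabla\psi(y)).
\]
Here $\int_0^T|\dot\lambda_\delta|\,dt\le2V(T+1)$, and $|\dot x|,|\dot y|\le C$ by \eqref{res}. Applying Gronwall's inequality and letting $\delta\to0$, we obtain $|x-y|+|v-w|\le e^{C_1T}\Delta$ on $[0,T]$, with $C_1$ independent of $T$.

Let $t\ge T$, $\sigma_1=\int_T^tdr/\lambda$ and $\sigma_2=\int_T^tdr/\eta$. By symmetry we may suppose $\sigma_1\ge\sigma_2$. Choose $t'\ge t$ with $\int_T^{t'}dr/\eta=\sigma_1$. Since $\mathcal T_{\sigma_1}$ is a contraction, Theorem \ref{th:conv}(iii) gives
\[
|x(t)-y(t')|\le|x(T)-y(T)|+C/\sqrt T .
\]
We have $\sigma_1-\sigma_2\le\Delta(1+t)/c_0^2$, and $|\eta\dot y|\le C/t$ on $[t,t']$ by Theorem \ref{th:conv}(ii). Hence $|y(t')-y(t)|\le C\Delta$. Finally, $v$ and $w$ have length at most $C/\sqrt T$ on $[T,\infty)$.

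The supremum is therefore at most $C(e^{C_1T}\Delta+T^{-1/2})$. Take $T=\max\{1,|\log\Delta|/(2C_1)\}$.
\end{proof}

\section{Vanishing regularization coefficient}

Multiplying $\varphi,\psi,v,\lambda$ by the same positive constant preserves \eqref{sys}. A small coefficient thus amounts to a large $L$, and we need an estimate independent of $L$. It uses the weight
\begin{equation}\label{nu}
\nu(t)=\frac12\int_t^\infty e^{(t-s)/2}\mu(s)\,ds,\qquad\text{which satisfies}\qquad 2\dot\nu=\nu-\mu .
\end{equation}

\begin{lemma}\label{lm:free}
Let $\lambda:[0,\infty)\to[c_0,c_1]$ be locally absolutely continuous, with $\dot\lambda\ge-M\lambda$ for some $M\ge0$. Let $(x,v)$ be a trajectory, $T\ge\max\{1,4/c_0^2\}$, and $q=P^+_{\sqrt T}\,p$. Then
\begin{gather*}
\int_T^\infty\big(|p-q|^2+|\dot q|^2\big)dt\le\frac C{\sqrt T}\big(F(0)+e^{-T/4}|g(0)|^2\big),\\
\sup|q|^2+\int_0^\infty|q|^2dt\le CF(0),
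\end{gather*}
where $C$ depends only on $c_0,c_1,M$.
\end{lemma}

\begin{proof}
We use the time $\tau$ and the notation of Section 2, and put $\ell=\sqrt T$. The second estimate follows from \eqref{energy}, since $|q|^2\le\|p\|^2/\ell$ and $\|q\|\le\|p\|$.

a) Let $h\ge\ell$, so that $\mu/h\le1/2$. From $p=g+\mu v'$, \eqref{sum} and \eqref{der}, we get
\begin{equation}\label{pm}
\pm\big(\inner{p}{P_h^\pm p}-P_h^\pm\kappa\big)\ge\tfrac12\Phi_h^\pm+\mu(\Phi_h^\pm)' .
\end{equation}
Integrate this with the upper sign, and use \eqref{fub}, \eqref{W}, $|p|^2\le\kappa$ and $\mu'=-\dot\lambda/\lambda\le M$. We obtain
\[
W(h)^2\le hP_h^+\kappa(0)+\mu(0)\Phi_h^+(0)+M\int\Phi_h^+ .
\]
Next, add the two inequalities \eqref{pm}, multiply by $\lambda\nu=1+2\nu'$, and integrate. Put $Y_h=\inner{p}{Q_hp}-Q_h\kappa$. Since $\Phi_h^-(0)=0$ and $\int Y_h=hP_h^+\kappa(0)$, we find
\[
\frac12\int\Phi_h^+\le\nu(0)\Phi_h^+(0)+hP_h^+\kappa(0)+2\int\nu'Y_h .
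\]
Write $Y_h=\inner{p-q}{Q_hp}+Z$, where $Z=\inner{q}{Q_hp}-Q_h\kappa$. The formula for $(P_h^\pm y)'$ and \eqref{energy} show that $Z\in W^{1,1}(0,\infty)$ and $\int|Z'|\le12F(0)/\ell$. Hence
\[
\int\nu'Z=-\int(\nu-\nu(0))Z'\le CF(0)/\ell .
\]
Combining these estimates gives
\begin{equation}\label{Wh}
W(h)^2\le C\Big(\Phi_h^+(0)+hP_h^+\kappa(0)+\frac{F(0)}\ell\Big)+4M\int\nu'\inner{p-q}{Q_hp}.
\end{equation}

b) Let $N\ge2$ and $\beta=\Phi^+_{N\ell}+P^+_{N\ell}\kappa$. For $\ell\le h\le N\ell$, a comparison of the kernels gives $\Phi_h^++hP_h^+\kappa\le N^2\ell\beta$. By \eqref{W}, $W(h)$ is nondecreasing and $W(h)/h$ is nonincreasing. Integrate \eqref{Wh} against $dh/h$ on $[\ell,N\ell]$, and use \eqref{hilbert} and $|\nu'|\le C$. With $C$ independent of $N$,
\[
\log(N/2)\,W(\ell)^2+\frac{\log2}4W(N\ell)^2
\le C\,W(\ell)W(N\ell)+CN^3\Big(\ell\beta(0)+\frac{F(0)}\ell\Big).
\]
Fix $N$ large, depending only on $c_0,c_1,M$. Young's inequality absorbs the product $W(\ell)W(N\ell)$, and $W(\ell)^2\le C(\ell\beta(0)+F(0)/\ell)$.

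c) We return to the time $t$. The values of $q$ and $\beta$ depend only on the future of the trajectory. Restarting at any time $t_1$, we therefore get
\[
\int_{t_1}^\infty|p-q|^2dt\le C\big(\ell\beta(t_1)+F(0)/\ell\big).
\]
By \eqref{pm} and \eqref{kd}, $\Phi=\Phi_{N\ell}^+$ satisfies $\dot\Phi+\frac12\Phi\le|p|\,|P_{N\ell}^+p|$ and $\Phi(0)\le|g(0)|^2$. With \eqref{energy}, this gives
\[
\int_{T/2}^T\beta\,dt\le CF(0)+2e^{-T/4}|g(0)|^2 .
\]
Choose $t_1\in[T/2,T]$ at which $\beta$ is at most its mean on this interval. Since $|\dot q|=\mu|p-q|/\ell$, the first estimate follows.
\end{proof}

\begin{theorem}\label{th:vanish}
Suppose that $S\ne\emptyset$. Let $\lambda$ be locally absolutely continuous, with
\[
c_0\le(1+t)^a\lambda(t)\le c_1,\qquad\dot\lambda\ge-M\lambda,
\]
for some $a,M\ge0$ and $c_0>0$. Then, for every trajectory, $x(t)$ converges weakly to a point of $S$, and $F(t)=o(t^{-1-a})$.
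\end{theorem}

An example is $\lambda(t)=(1+t)^{-a}(2+\sin\Omega t)$, with any frequency $\Omega$.

\begin{proof}
Constants may now depend on all the data, but not on $T$. As in Section 2, $\lambda|\dot x|^2\le-\dot F$ and
\[
\tfrac12\tfrac d{dt}|g|^2\le-|\dot v|^2+L|\dot x|\,|\dot v|\le L^2|\dot x|^2/4 .
\]
Hence $|g(t)|^2\le C(1+t)^a$. The weight \eqref{nu} is comparable to $(1+t)^a$, and $|\dot\nu|\le C(1+t)^a$. Fix $z\in S$ and put
\[
\mathcal E(t)=\tfrac12|x(t)-z|^2+\nu(t)D(t)+\int_0^t\nu F\,dr,\qquad
\mathcal M(t)=1+\max_{[0,t]}\mathcal E .
\]
Multiplying \eqref{lyap} by $\nu$ and using \eqref{nu}, we obtain
\begin{equation}\label{Edot}
\dot{\mathcal E}+\tfrac12\nu D\le2\dot\nu\inner{p}{x-z},\qquad p=-\lambda\dot x .
\end{equation}

Let $T$ be large. Freeze $\lambda$ after time $4T$ and continue the trajectory accordingly, which is possible by \cite{AAS}. Multiply $\varphi,\psi,v,\lambda$ by $T^a$, and take $T$ as the initial time. The new coefficient lies in $[5^{-a}c_0,c_1]$, so Lemma \ref{lm:free} applies with a constant independent of $T$. Since $F$ is nonincreasing, $T^{1+a}F(T)\le C\mathcal M(T)$. We obtain a function $q$ on $[2T,4T]$ such that
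\begin{gather*}
\int_{2T}^{4T}\big(|T^ap-q|^2+|\dot q|^2\big)dt\le CT^{-3/2}\mathcal M(T),\\
\sup|q|^2+\int_{2T}^{4T}\big(|q|^2+|\dot x|^2\big)dt\le CT^{-1}\mathcal M(T).
\end{gather*}
On this interval, $T^{-a}\nu$ and $T^{-a}\dot\nu$ are bounded independently of $T$, and $|x-z|^2\le2\mathcal M(4T)$. In \eqref{Edot}, write $p=T^{-a}(T^ap-q)+T^{-a}q$, and integrate the second contribution by parts. The Cauchy--Schwarz inequality gives
\begin{equation}\label{block}
\mathcal E(t)-\mathcal E(s)+\frac12\int_s^t\nu D\,dr\le CT^{-1/4}\mathcal M(4T)
\qquad(2T\le s\le t\le4T).
\end{equation}
In particular $(1-CT^{-1/4})\mathcal M(4T)\le\mathcal M(2T)$. Iterating along powers of $2$ shows that $\mathcal M$ is bounded. Summing \eqref{block} over dyadic intervals then bounds its left side by $Cs^{-1/4}$, for all large $s$ and all $t\ge s$.

Consequently $\mathcal E$ converges, $x$ is bounded, and $\nu D$ and $\nu F$ are integrable. Hence $F(t)=o(t^{-1-a})$, and $\frac12|x-z|^2+\nu D$ converges. Both $\int_t^{t+1}\nu D\,dr$ and $\int_t^{t+1}|\dot x|^2dr\le C(1+t)^aF(t)$ tend to zero. Averaging over $[t,t+1]$, we see that $|x(t)-z|$ converges. Opial's lemma ends the proof.
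\end{proof}

\section{A two-valued coefficient without convergence}

Condition (A) cannot be omitted when $L$ is large, even within the class of coefficients of \cite[Corollary 4.4]{Ab}.

\begin{theorem}\label{th:counter}
On $H=\ell^2$ there exist a convex Lipschitz function $\varphi$, a continuous nonnegative quadratic form $\psi$, and a coefficient $\lambda$ with the following properties.
\begin{enumerate}
\item[(i)] $\lambda$ takes two positive values and has finitely many jumps on each bounded interval.
\item[(ii)] System \eqref{sys} has a bounded trajectory for which the set of strong cluster points of $x$ is a circle contained in $S$.
\end{enumerate}
In particular, $x(t)$ does not converge weakly.
\end{theorem}

\begin{proof}
We work in the time $\tau$, where the equation reads $x'+\mu v'+v+\nabla\psi(x)=0$. We first choose a nonconvergent curve. We then follow it by rapid switching, as in the relaxation of control systems. Finally we recover $\varphi$ as a supremum of affine functions, as in Rockafellar's theorem on cyclically monotone sets \cite{Ro}.

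\smallskip
a) \emph{A reference curve.} Identify $H$ with the real Hilbert space $\ell^2\times\C^2\times\C$. On the first factor put
\[
A_0=\operatorname{diag}(2^{-n})_{n\ge1},\qquad
X(\tau)=e^{-9\tau A_0/10}(1/n)_{n\ge1},\qquad\sigma=|A_0X|/10 .
\]
Both $X$ and $\sigma$ tend to zero. On $[2^n,2^{n+1}]$ we have $10\sigma\ge e^{-2}2^{-n}/n$, so $\int_0^\infty\sigma\,d\tau=\infty$. As $\tau\to\infty$, the first $n$ coordinates of $X$ are negligible compared with the next one, for each $n$. Hence $|A_0^2X|=o(\sigma)$, and also $\sigma'=o(\sigma)$. Differentiating $\sigma^2$ shows that $|\sigma'|+|\sigma''|\le C\sigma$.

On $\C^2$, consider the nonnegative Hermitian matrices
\[
A_1=6\alpha\alpha^*,\qquad B_1=6\beta\beta^*,\qquad\text{where }\alpha=(i,1-i),\quad\beta=(2-i,-1+i).
\]
They satisfy $A_1(1,1)=6\alpha$ and $(A_1+B_1)(1,1)=(12,0)$. Let $A=A_0\oplus A_1\oplus0$, $B=0\oplus B_1\oplus0$ and $\psi(y)=\frac12\inner{By}{y}$, so that $L=42$. Define
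\[
\bar x=\Big(X,\ \frac\sigma{12}e^{12i\tau}(1,1),\ z\Big),\qquad
z(\tau)=\exp\Big(i\int_0^\tau\sigma\,ds\Big),
\]
and put $\bar v=A\bar x$, $\bar g=(A+B)\bar x$ and $\bar u=-\bar x'-\bar g$. The map
\[
J_\tau(y_0;y_1,y_2;y_3)=\Big(y_0\frac{A_0X}{|A_0X|},\ e^{12i\tau}(y_1,y_2),\ iy_3z\Big)
\]
is a linear isometry from $\R\times\C^2\times\R$ into $H$. Up to errors $o(\sigma)$,
\begin{align*}
\bar g&=\sigma J_\tau(10;\,1,0;\,0),&\bar x'&=\sigma J_\tau(-9;\,i,i;\,1),\\
\bar v'&=\sigma J_\tau(0;\,-6,6+6i;\,0),&\bar u&=\sigma J_\tau(-1;\,-1-i,-i;\,-1).
\end{align*}
After division by $\sigma^2$, the quantities $|\bar u|^2$, $\inner{\bar u}{\bar g}$, $\inner{\bar v'}{\bar g}$, $\inner{\bar v'}{\bar u}$ thus tend to $5$, $-11$, $-6$, $0$ respectively.

For $\varepsilon\ge0$, put $\mu_1=\varepsilon$, $\mu_2=2+\varepsilon$, and
\[
\zeta_2=\bar u-\varepsilon\bar v',\qquad\zeta_1=2\bar v'-\zeta_2,\qquad
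\xi_j=-\bar g-\mu_j\zeta_j\quad(j=1,2).
\]
Then $\zeta_1+\zeta_2=2\bar v'$ and $\xi_1+\xi_2=2\bar x'$. The matrix $(\sigma^{-2}\inner{\zeta_j}{\xi_l})_{j,l}$ has a limit as $\tau\to\infty$. This limit is polynomial in $\varepsilon$, and for $\varepsilon=0$ it equals
$\left(\begin{smallmatrix}1&11\\11&1\end{smallmatrix}\right)$.
We can therefore fix $\varepsilon>0$ and a positive integer $\tau_0$ such that
\begin{equation}\label{positive}
\inner{\zeta_j(\tau)}{\xi_l(\tau)}>0\qquad(\tau\ge\tau_0,\ \ j,l\in\{1,2\}).
\end{equation}
The functions $\bar x,\bar v,\zeta_j,\xi_j$ and their first derivatives are bounded.

\smallskip
b) \emph{Switching.} Let $(\varepsilon_n)_{n\ge\tau_0}$ be a nonincreasing sequence in $(0,1]$, to be chosen below. Divide each $[n,n+1]$ into an even number of equal intervals, on which $j(\tau)$ equals $1$ and $2$ alternately. Put
\[
\mu(\tau)=\mu_{j(\tau)},\qquad\theta(\tau)=\int_{\tau_0}^\tau(-1)^{j(s)}ds .
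\]
We take the subdivision so fine that $|\theta(\tau)|\le\varepsilon_ne^{-(L+1)\tau}$ on $[n,n+1]$. With $\zeta=(\zeta_2-\zeta_1)/2$ and $\xi=(\xi_2-\xi_1)/2$, define
\[
v=\bar v+\theta\zeta,\qquad x=\bar x+\theta\xi+\chi,\qquad
\chi(\tau)=\int_\tau^\infty\theta(s)\,e^{(s-\tau)B}\big(\xi'+\mu\zeta'+\zeta+B\xi\big)(s)\,ds .
\]
For $j=j(\tau)$ we have $v'=\zeta_j+\theta\zeta'$ and $x'=\xi_j+\theta\xi'+\chi'$. Since $\xi_j+\mu_j\zeta_j+\bar g=0$, the choice of $\chi$ gives
\begin{equation}\label{exact}
x'+\mu v'+v+Bx=0\qquad\text{a.e. on }[\tau_0,\infty).
\end{equation}
Moreover, with $C$ independent of $(\varepsilon_n)$ and of the subdivisions,
\begin{equation}\label{close}
|x-\bar x|+|v-\bar v|+|x'-\xi_j|+|v'-\zeta_j|\le C\varepsilon_ne^{-\tau}
\qquad\text{for a.e. }\tau\ge n .
\end{equation}

\smallskip
c) \emph{The potential $\varphi$.} We claim that, for a suitable choice of $(\varepsilon_n)$,
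\begin{equation}\label{G}
G(r,s):=\int_r^s\inner{v(\tau)-v(r)}{x'(\tau)}\,d\tau\ge0\qquad\text{for all }r,s\ge\tau_0 .
\end{equation}
By \eqref{positive} and compactness, there are $\ell_n\in(0,1]$ and $\eta_n>0$ such that $\inner{\zeta_j(\tau_1)}{\xi_l(\tau_2)}\ge\eta_n$ whenever $\tau_1,\tau_2\in[n,n+2]$ and $|\tau_1-\tau_2|\le\ell_n$. Let $\min\{r,s\}\in[n,n+1]$.

Suppose first that $|r-s|\le\ell_n$. For either order of $r$ and $s$, $G(r,s)$ is the integral of $\inner{v'(\tau_1)}{x'(\tau_2)}$ over a triangle in which $\tau_1$ and $\tau_2$ lie between $r$ and $s$. By \eqref{close}, the integrand is at least $\eta_n-C\varepsilon_n$.

Suppose next that $|r-s|\ge\ell_n$. The analogue of $G$ for $(\bar x,\bar v)$ is
\[
\bar G(r,s)=\tfrac12\inner{A(\bar x(s)-\bar x(r))}{\bar x(s)-\bar x(r)}
\ge\tfrac14\big(e^{-9s/20}-e^{-9r/20}\big)^2\ge\tilde\eta_n,
\]
where $\tilde\eta_n>0$ depends only on $n$ and $\ell_n$. With $\tilde x=x-\bar x$ and $\tilde v=v-\bar v$, an integration by parts gives
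\[
G-\bar G=\int_r^s\big(\inner{\tilde v}{x'}-\inner{\bar v'}{\tilde x}\big)d\tau
-\inner{\tilde v(r)}{x(s)-x(r)}+\inner{\bar v(s)-\bar v(r)}{\tilde x(s)} .
\]
By \eqref{close}, $|G-\bar G|\le C\varepsilon_n$. Choosing $(\varepsilon_n)$ with $C\varepsilon_n\le\min\{\eta_n,\tilde\eta_n\}$ proves \eqref{G}.

Now put $\phi(s)=\int_{\tau_0}^s\inner{v}{x'}\,d\tau$ and
\[
\varphi(y)=\sup_{r\ge\tau_0}\big\{\phi(r)+\inner{v(r)}{y-x(r)}\big\}.
\]
By \eqref{G}, the supremum at $y=x(s)$ is attained for $r=s$. Thus $\varphi(x(s))=\phi(s)$ and $v(s)\in\partial\varphi(x(s))$. Since $v$ is bounded, the convex function $\varphi$ is finite and Lipschitz.

Set $\lambda=1/\mu$ and $t=\int_{\tau_0}^\tau\lambda\,ds$. Then (i) holds, and \eqref{exact} shows that $(x,v)$ is a trajectory of \eqref{sys}. We have $x-(0,0,z)\to0$, and $z$ goes around the unit circle infinitely many times. The cluster set of $x$ is therefore a circle. Finally $g=v+Bx\to0$, and the graph of $\partial f$ is closed, so this circle lies in $S$.
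\end{proof}

\begin{remark}
Both potentials are needed. If $\psi=0$, condition (B) holds, and Theorem \ref{th:conv} applies to every measurable coefficient with values in $[c_0,c_1]$. If $\varphi=0$, system \eqref{sys} is a time change of the gradient flow of $\psi$.
\end{remark}

\section{Perspective}

The following points are not settled here.
\begin{enumerate}
\item How fast must the variation of $\lambda$ on $[t,t+1]$ grow for a trajectory to diverge?
\item Does Theorem \ref{th:vanish} extend to coefficients with downward jumps?
\item Does \eqref{res} have an analogue for the forward-backward schemes of \cite{AAS,AA} with oscillating parameters?
\end{enumerate}

\end{document}
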